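\documentclass[reqno]{amsart}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[On the sharp order of eigenvalue bounds]{On the sharp order of eigenvalue bounds involving the self-commutator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{15A18, 15A42, 15A60}
\keywords{Trace, self-commutator, eigenvalue, algebraic multiplicity}

\begin{abstract}
We determine, up to absolute constants, the least value of $\|A\|^4-\frac12\|AA^*-A^*A\|^2$ over complex matrices with prescribed eigenvalues and Frobenius norm. To the same accuracy, we find the smallest disc about the mean eigenvalue that must contain an eigenvalue of given algebraic multiplicity, when the size, the trace, the norm and the norm of the self-commutator are given. For fixed multiplicity at least two, we obtain the exact constant in the limit of maximal nonnormality.
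\end{abstract}

\maketitle

\section{Introduction}

Many inclusion regions for eigenvalues are built from traces \cite{WS1,WS2,HW,SKS}, and they shrink when the nonnormality of the matrix is taken into account \cite{KVW,Chen}. In this note we ask how far they can shrink.

Let $A$ be an $n\times n$ complex matrix, $n\ge2$, with eigenvalues $\lambda_1,\dots,\lambda_n$, singular values $\sigma_1\ge\dots\ge\sigma_n$ and Frobenius norm $\|A\|$. Put
$$q_A=\|A\|^2-\frac{|\tr A|^2}{n},\qquad \Delta_A=\frac{\|AA^*-A^*A\|^2}{2},\qquad \eta_A=1-\frac{\Delta_A}{\|A\|^4}\quad(A\ne0).$$
Then $0\le\eta_A\le1$, and $\eta_A=1$ exactly when $A$ is normal. Kress, de Vries and Wegmann \cite{KVW} proved that
\begin{equation}\label{kvw}
\sum_{i=1}^n|\lambda_i|^2\le\sqrt{\|A\|^4-\Delta_A}=\|A\|^2\sqrt{\eta_A}.
\end{equation}
Chen \cite{Chen} deduced that an eigenvalue $\lambda$ of geometric multiplicity $t$ satisfies
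\begin{equation}\label{chen}
\Big|\lambda-\frac{\tr A}{n}\Big|^2\le\frac{n-t}{(2n-t)t}\bigg(\frac{n-t}{n}q_A+\sqrt{q_A^2-\frac{(2n-t)t}{n^2}\Delta_A}\bigg).
\end{equation}
One may also apply \eqref{kvw} to $A-\frac{\tr A}{n}I$ and use the Cauchy--Schwarz inequality on the other $n-t$ eigenvalues. This standard argument (cf.\ \cite{WS1,ZJ} and \cite[Lemma 1.2]{SKS}) needs only algebraic multiplicity at least $t$, and gives
\begin{equation}\label{known}
\Big|\lambda-\frac{\tr A}{n}\Big|^2\le\frac{n-t}{nt}\sqrt{q_A^2-\Delta_A}.
\end{equation}
Since $(2n-t)t\le n^2$, the bound \eqref{known} implies \eqref{chen}. It is the best earlier bound in these data that we know.

We find the optimal replacements for \eqref{kvw} and \eqref{known}, up to absolute constants. In \eqref{known}, the square root of $\eta=1-\Delta_A/q_A^2$ becomes the power $t/(t+1)$, and $n$ becomes $n+\log(1/\eta)$. All logarithms are natural.

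\section{Main theorems}

Let $\lambda_1,\dots,\lambda_n$ be complex numbers with
\begin{equation}\label{list}
|\lambda_1|\ge\dots\ge|\lambda_n|,\qquad 0<\sum_{i=1}^n|\lambda_i|^2\le1,
\end{equation}
and write $P_k=|\lambda_1\cdots\lambda_k|$. Call an integer $j$ \emph{admissible} if $j=1$ or $2\le j\le\min\{n,\log(1/|\lambda_1|)\}$. Put $b_1=0$ and $b_j=\max_{2\le k\le j}(e^jP_k)^{1/(k-1)}$ for $j\ge2$, and define
$$G_j=jb_j^2+\frac{|\lambda_1+\dots+\lambda_j|^2}{j}+\sum_{i>j}|\lambda_i|^2,\qquad G=\min_{j\text{ admissible}}G_j .$$

\begin{theorem}\label{t1}
Assume \eqref{list}. Every $n\times n$ matrix $A$ with these eigenvalues and $\|A\|=1$ satisfies
$$\eta_A\ge10^{-4}\,G,$$
and some such matrix satisfies $\eta_A\le60\,G$.
\end{theorem}

For $1\le t<n$ and $0<\eta\le1$, let $R_{n,t}(\eta)$ be the least number $R$ such that
$$\Big|\lambda-\frac{\tr A}{n}\Big|\le R\sqrt{q_A}$$
for every $n\times n$ complex matrix $A$ with $q_A>0$ and $1-\Delta_A/q_A^2=\eta$, and every eigenvalue $\lambda$ of $A$ of algebraic multiplicity at least $t$. Thus \eqref{known} says that $R_{n,t}(\eta)^2\le\frac{n-t}{nt}\eta^{1/2}$.

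\begin{theorem}\label{t2}
Let $1\le t<n$, $0<\eta\le1$ and $L=\log(1/\eta)$. Then
\begin{equation}\label{free}
R_{n,t}(\eta)^2\le\frac{e}{t}\,\eta^{t/(t+1)}.
\end{equation}
Moreover,
\begin{equation}\label{order}
\frac{\Psi}{510}\le R_{n,t}(\eta)^2\le14\,\Psi,\qquad\text{where}\quad\Psi=\frac{n+L-t}{(n+L)\,t}\,\eta^{t/(t+1)}.
\end{equation}
\end{theorem}

\begin{theorem}\label{t3}
Fix $t\ge2$. As $\eta\to0$, uniformly in $n>t$,
$$R_{n,t}(\eta)^{t+1}=(1+o(1))\,\frac{2}{3t}\Big(\frac{\eta}{2t}\Big)^{t/2}.$$
\end{theorem}

\section{Proof of theorems}

The proofs rest on five lemmas. The first collects two classical inequalities.

\begin{lemma}[see \cite{Weyl} and {\cite[Theorem 334]{HLP}}]\label{classical}
{\rm(i)} For every matrix, $|\lambda_1\cdots\lambda_k|\le\sigma_1\cdots\sigma_k$ for $1\le k\le n$.

{\rm(ii)} For $a_i\ge0$, we have $\sum_k(a_1\cdots a_k)^{1/k}\le e\sum_k a_k$.
\end{lemma}

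Expanding the square gives $\Delta_A=\sum_i\sigma_i^4-\|A^2\|^2$. Hence, if $\|A\|=1$ and $\wedge^2A$ is the matrix of $2\times2$ minors of $A$,
\begin{equation}\label{eta}
\eta_A=1-\sum_i\sigma_i^4+\|A^2\|^2=2\|{\wedge^2A}\|^2+\|A^2\|^2 .
\end{equation}
By a \emph{splitting} of $A$ we mean a decomposition $A=N+B$ with $\rank N\le1$, $N^2=0$ and $\tr(N^*B)=0$. For a splitting, $\tr B=\tr A$ and $\|A\|^2=\|N\|^2+\|B\|^2$. Also $\sum_{i\ge2}\sigma_i^2\le\|B\|^2$, because the left side is the squared distance from $A$ to the matrices of rank at most one.

\begin{lemma}\label{split}
Let $\|A\|=1$. Some splitting of $A$ has $\|B\|^2\le\eta_A$, and every splitting has $\eta_A\le6\|B\|^2$. In particular, $\sum_{i\ge2}\sigma_i^2\le\eta_A$.
\end{lemma}

\begin{proof}
Take a singular value decomposition $A=\sum_i\sigma_iu_iv_i^*$ and put $y_i=Av_i-(v_i^*Av_i)v_i$. Then $y_i\perp v_i$ and $\|y_i\|^2=\sigma_i^2(1-|v_i^*u_i|^2)$. Since $\|A^2\|^2=\sum_{i,l}\sigma_i^2\sigma_l^2|v_i^*u_l|^2$,
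$$\Delta_A\le\sum_i\sigma_i^4(1-|v_i^*u_i|^2)=\sum_i\sigma_i^2\|y_i\|^2\le\max_i\|y_i\|^2 .$$
For a maximizing $i$, let $N=y_iv_i^*$. Then $\tr(N^*A)=\|y_i\|^2=\|N\|^2$, so $N$ defines a splitting, and $\|B\|^2=1-\|y_i\|^2\le\eta_A$.

For any splitting, $1-\sum_i\sigma_i^4\le2(1-\sigma_1^2)\le2\|B\|^2$. Moreover $A^2=NB+BA$ has norm at most $2\|B\|$. Now use \eqref{eta}.
\end{proof}

For $\rho>0$ let $\phi_\rho(z)=z(1-\rho^2/|z|^2)$ if $|z|>\rho$, and $\phi_\rho(z)=0$ otherwise. With $\log^+=\max\{\log,0\}$, we have
\begin{equation}\label{phi}
|z-\phi_\rho(z)|\le\rho,\qquad|\phi_\rho(z)|=2\rho\sinh\log^+\frac{|z|}{\rho}\le\frac{|z|^2}{\rho}.
\end{equation}
Let $D(X)=\det(I-X)e^{\tr X}$. From $|(1-z)e^z|^2\le e^{|z|^2}$ and Schur's inequality one gets Carleman's bound \cite{Car}
\begin{equation}\label{carleman}
|D(X)|\le e^{\|X\|^2/2}.
\end{equation}

\begin{lemma}\label{jensen}
Let $\|A\|=1$. For all complex $w$ and all $\rho>0$,
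\begin{gather}
|D(wA)|\le\max\{1,|w|\}\,e^{(1+\eta_A|w|^2)/2},\label{det}\\
\sum_{i=1}^n\log^+\frac{|\lambda_i|}{\rho}+\frac1{2\rho}\bigg|\sum_{i=1}^n\phi_\rho(\lambda_i)\bigg|\le\log^+\frac1\rho+\frac12+\frac{\eta_A}{2\rho^2}.\label{key}
\end{gather}
\end{lemma}

\begin{proof}
Take a splitting with $\|B\|^2\le\eta_A$ and fix $w$. As $\rank N\le1$ and $\tr N=0$, we can write $D(wB+\zeta N)=a+b\zeta$. Maximizing over $|\zeta|=1$ and using \eqref{carleman}, we get $|a|+|b|\le e^{(1+\eta_A|w|^2)/2}$. The choice $\zeta=w$ gives \eqref{det}.

The Fourier expansion of $\log|1-ze^{i\theta}|$ is $-\re\sum_{k\ge1}(ze^{i\theta})^k/k$ for $|z|\le1$, and $\log|z|-\re\sum_{k\ge1}(ze^{i\theta})^{-k}/k$ for $|z|>1$. Therefore
$$\frac1{2\pi}\int_0^{2\pi}\Big(\log|1-ze^{i\theta}|+\re(ze^{i\theta})\Big)(1+\cos\theta)\,d\theta=\log^+|z|+\frac12\re\phi_1(z).$$
Choose $\omega$ with $|\omega|=1$ and $\omega\sum_l\phi_\rho(\lambda_l)\ge0$. Put $w=\omega e^{i\theta}/\rho$ in \eqref{det}, take logarithms, and integrate against the probability measure $(1+\cos\theta)\,d\theta/2\pi$. Since $\phi_1(\omega z/\rho)=\omega\phi_\rho(z)/\rho$, the result is \eqref{key}.
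\end{proof}

We next describe the examples. Let $e_1,\dots,e_n$ be the standard basis, and let $\lambda_1,\dots,\lambda_n$ be given in any order. If $\sum_i|\lambda_i|^2\le1$, we can choose $\nu$ so that $A=\diag(\lambda_1,\dots,\lambda_n)+\nu e_1e_2^*$ has norm $1$. By Lemma \ref{split}, this matrix satisfies
\begin{equation}\label{simple}
\eta_A\le6\sum_i|\lambda_i|^2 .
\end{equation}
For a second family, let $2\le j\le n$ and $\mu=(\lambda_1+\dots+\lambda_j)/j$, and write
$$\prod_{i=1}^j(z-\lambda_i+\mu)=z^j+\sum_{k=2}^jc_kz^{j-k}.$$
Given weights $\beta_1,\dots,\beta_{j-1}>0$, put $A=N+B$, where
\begin{equation}\label{companion}
\begin{split}
N&=-\sum_{k=2}^j\frac{c_k}{\beta_1\cdots\beta_{k-1}}\,e_1e_k^*,\\
B&=\diag(\mu,\dots,\mu,\lambda_{j+1},\dots,\lambda_n)+\sum_{i=1}^{j-1}\beta_i\,e_{i+1}e_i^*.
\end{split}
\end{equation}
This is a splitting. The leading $j\times j$ block of $A-\mu I$ is diagonally similar to the companion matrix of the above polynomial. So $A$ has eigenvalues $\lambda_1,\dots,\lambda_n$.

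\begin{lemma}\label{construct}
Suppose that $\sum_i|\lambda_i|^2\le1$ and that $\beta>0$ satisfies $\sum_{k=2}^j|c_k|\beta^{1-k}\le0.9$. Put
$$\varepsilon=j\beta^2+j|\mu|^2+\sum_{i>j}|\lambda_i|^2 .$$
Then some matrix $A$ with eigenvalues $\lambda_1,\dots,\lambda_n$ has $\|A\|=1$ and $\eta_A\le6\varepsilon$.
\end{lemma}

\begin{proof}
If $\varepsilon\ge1/6$, the matrix in \eqref{simple} will do, since $\eta_A\le1$. It will also do if all $c_k$ vanish, since then $\sum_i|\lambda_i|^2\le\varepsilon$. Otherwise take all weights in \eqref{companion} equal to $\beta$. Then $\|B\|^2\le\varepsilon$ and $\|A\|^2\le0.81+1/6<1$. As the common weight decreases to $0$, $\|B\|$ decreases and $\|N\|\to\infty$. Stop when $\|A\|=1$, and apply Lemma \ref{split}.
\end{proof}

The last lemma is needed only for Theorem \ref{t3}. For a matrix partitioned as
$$X=\begin{pmatrix}x_{11}&x_{12}&*\\x_{21}&x_{22}&u^T\\v&*&C\end{pmatrix},$$
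with diagonal blocks of sizes $1,1,n-2$, put
$$Q(X)=4|x_{21}|^2+|x_{11}+x_{22}|^2+3\|u\|^2+3\|v\|^2+2\|C\|^2 .$$

\begin{lemma}\label{hessian}
Consider a sequence of splittings $A=N+\delta X$, of arbitrary sizes, with $\|A\|=1$, $\|X\|\le1$, $0<\delta\to0$ and $\|N-e_1e_2^*\|\to0$. Then $\eta_A/\delta^2=Q(X)+o(1)$.
\end{lemma}

\begin{proof}
Let $E=e_1e_2^*$. Since $N^2=0$, we have $A^2/\delta=EX+XE+o(1)$ in Frobenius norm, and
$$\|EX+XE\|^2=2|x_{21}|^2+|x_{11}+x_{22}|^2+\|u\|^2+\|v\|^2 .$$
The matrix $\wedge^2A$ represents the restriction of $A\otimes A$ to the antisymmetric tensors, and $\wedge^2N=0$. So $\wedge^2A/\delta$ is, up to $o(1)$, the restriction of $E\otimes X+X\otimes E$. The entries of this restriction are zeros and the numbers $\pm x_{il}$ with $i\ne1$, $l\ne2$. Its squared norm is thus $|x_{21}|^2+\|u\|^2+\|v\|^2+\|C\|^2$. Both errors are at most $2\|N-E\|+\delta$ in every dimension. Now use \eqref{eta}.
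\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{t1}}]
\emph{The example.} Let $G=G_j$ with $j$ admissible. If $j=1$, use \eqref{simple}. If $j\ge2$, put $b=\max\{b_j,|\mu|\}$, which is positive because $\lambda_1\ne0$. Since $e^j|\lambda_1|\le1$, we have $b\le|\lambda_1|\le e^{-j}$. Together with the definition of $b_j$, this gives (with $P_0=1$)
$$b\prod_{i\le j}\max\{1,|\lambda_i|/b\}=\max_{0\le k\le j}P_kb^{1-k}\le e^{-j}.$$
Hence
$$\sum_{k=2}^j|c_k|(2b)^{1-k}\le2b\prod_{i\le j}\Big(1+\frac{|\lambda_i|+b}{2b}\Big)\le2^{j+1}e^{-j}\le\frac8{e^2}.$$
Replacing $2b$ by $\beta=3b$ multiplies each term by at most $2/3$, so Lemma \ref{construct} applies. As $\varepsilon\le10G_j$, we obtain $\eta_A\le60G$.

\emph{The inequality.} Let $\eta=\eta_A$, which is positive by \eqref{kvw}. If $|\lambda_1|>1/e$, then \eqref{kvw} gives $\eta\ge G_1^2\ge e^{-2}G$. So assume $|\lambda_1|\le1/e$, and put $K=11$. Let $j\le n$ be the largest integer such that
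\begin{equation}\label{good}
e^jP_k\le\big(K\sqrt{\eta/j}\,\big)^{k-1}\qquad(1\le k\le j).
\end{equation}
This condition holds for $j=1$. By \eqref{good}, $j$ is admissible and $jb_j^2\le K^2\eta$. If $j=n$, Lemma \ref{split} gives $|\tr A|^2/n=|\tr B|^2/n\le\eta$, so $G\le(K^2+1)\eta$ and we are done.

Let $j<n$, and put $p=j+1$ and $\rho=K\sqrt{\eta/p}$. By maximality, there is $k\le p$ with
\begin{equation}\label{bad}
P_k>e^{-p}\rho^{k-1}.
\end{equation}
We first bound the last term of $G_j$. Apply $x\le e^{x^2/(2e)}$ to $x=\sigma_i\sqrt{p/\eta}$, and use $\sum_{i\ge2}\sigma_i^2\le\eta$. This gives
$$\sigma_2\cdots\sigma_k\le(\rho/K)^{k-1}e^{p/(2e)}<K^{1-k}e^{p+p/(2e)}P_k\le K^{p-k}P_k ,$$
where the last step uses $p\le2(p-1)$ and $e^{2+1/e}<K$. Since $\sigma_1\le1$, Lemma \ref{classical}(i) gives $P_l\le\sigma_2\cdots\sigma_l$ for all $l$. Taking $l=k$ shows that $k<p$. For $p\le l\le n$ we get
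$$|\lambda_l|^{l-k}\le P_l/P_k\le K^{l-k}\sigma_{k+1}\cdots\sigma_l .$$
Lemma \ref{classical}(ii), applied to $\sigma_{k+1}^2,\dots,\sigma_n^2$, now yields
\begin{equation}\label{tail}
\sum_{l>j}|\lambda_l|^2\le eK^2\eta=ep\rho^2 .
\end{equation}

It remains to bound the middle term of $G_j$. By \eqref{bad}, the first sum in \eqref{key} is at least $\log(1/\rho)-p$. Being nonnegative, it is at least $\log^+(1/\rho)-p$. Thus \eqref{key} gives
$$\Big|\sum_i\phi_\rho(\lambda_i)\Big|\le(2p+1+p/K^2)\rho .$$
With \eqref{phi} and \eqref{tail}, we obtain
$$|\lambda_1+\dots+\lambda_j|\le(2p+1+p/K^2)\rho+j\rho+ep\rho\le6p\rho .$$
Since $p\le2j$, the middle term is at most $72K^2\eta$. Altogether $G\le(1+72+e)K^2\eta<10^4\eta$.
\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{t2}}]
Adding a scalar matrix changes neither $q_A$ nor $\Delta_A$. So in the definition of $R=R_{n,t}(\eta)$ we may assume $\tr A=0$, $\|A\|=1$ and $\eta_A=\eta$. Put $m=n-t$, and let $\mu_1,\dots,\mu_m$ be the eigenvalues that remain after removing $t$ copies of $\lambda$.

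\emph{Proof of \eqref{free}.} For $t=1$ this follows from \eqref{kvw}. Let $t\ge2$, $\rho=\sqrt{\eta/t}$ and $x=|\lambda|/\rho$. We must show that $x^{t+1}\le e^{(t+1)/2}\eta^{-1/2}$, and we may assume $x^2\ge e$. Put
$$S=\sum_i\log^+\frac{|\mu_i|}{\rho},\qquad Y=\frac t2\Big(x-\frac1x\Big).$$
By \eqref{phi} and the superadditivity of $\sinh$ on $[0,\infty)$, we have $\sum_i|\phi_\rho(\mu_i)|\le2\rho\sinh S$. So \eqref{key} gives
$$t\log x+S+\max\{Y-\sinh S,0\}\le\log\sqrt{t/\eta}+\frac{t+1}2 .$$
Since $\sinh'\ge1$, we have $S+\max\{Y-\sinh S,0\}\ge\arsinh Y$. The inequality $\arsinh Y\ge\log(\sqrt t\,x)$ is equivalent to $x^2\ge1+t^{-1/2}+t^{-1}$, which holds for $x^2\ge e$ and $t\ge2$. Hence $\sqrt t\,x^{t+1}\le\sqrt{t/\eta}\,e^{(t+1)/2}$, as required.

\emph{The upper bound in \eqref{order}.} Put $M=m+L\ge1$, so that $\Psi=\frac{M}{(M+t)t}\eta^{t/(t+1)}$. If $M\ge t/4$, then \eqref{free} gives $R^2\le5e\Psi\le14\Psi$.

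If $M<t/4$, take $\rho=\sqrt{\eta/M}$. By \eqref{free}, $|\lambda|^2\le e^{5/4}\eta/t<\rho^2$, so $\phi_\rho(\lambda)=0$. From \eqref{phi} and \eqref{key},
\begin{equation}\label{trace}
t|\lambda|=\Big|\sum_i\mu_i\Big|\le m\rho+(L+\log M+1+M)\rho\le3M\rho .
\end{equation}
Thus $|\lambda|^2\le9M\eta/t^2\le\frac{45}4\Psi$.

\emph{The lower bound in \eqref{order}.} To prove $R\ge\lambda$ for a number $\lambda>0$, it suffices to find $A$ with $\tr A=0$, $\|A\|=1$ and $\eta_A\le\eta$ that has $\lambda$ as a $t$-fold eigenvalue. Indeed, let $\Lambda+U$ be its Schur form, with $\Lambda$ diagonal and $U$ strictly upper triangular. As $s$ goes from $1$ to $0$, the number $\eta_{\Lambda+sU}$ moves continuously from $\eta_A$ to $1$ and so takes the value $\eta$, while $\|\Lambda+sU\|\le1$.

First take the eigenvalues $\lambda$ ($t$ times) and $-t\lambda/m$ ($m$ times), with $\lambda^2=m\eta/(6nt)$. Their squares add up to $\eta/6$, so \eqref{simple} gives
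\begin{equation}\label{low1}
R^2\ge\frac{m\eta}{6nt}.
\end{equation}

Next suppose $L\ge2$. Take the eigenvalues $-t\lambda$, then $\lambda$ ($t$ times), then zeros, where
\begin{gather*}
j=\min\{t+1,\lfloor L\rfloor\},\qquad x=e^{L/(2j)}\ge\sqrt e,\\
\beta=\frac13\sqrt{\frac\eta j},\qquad d=\frac{\beta x}3,\qquad\lambda=\frac{jd}{t+1}.
\end{gather*}
The first $j$ eigenvalues have mean $\mu=\lambda-d$. The associated polynomial is $(z-d)^{j-1}(z+(j-1)d)$, so
\begin{equation}\label{coeff}
|c_k|=(k-1)\binom jkd^k .
\end{equation}
Since $\sqrt\eta=x^{-j}$,
\begin{align*}
\sum_{k=2}^j|c_k|\beta^{1-k}&\le jd\Big(1+\frac d\beta\Big)^{j-1}=\frac{\sqrt j}9\Big(\frac1x+\frac13\Big)^{j-1}\\
&\le\frac{\sqrt j}{9}\,0.94^{\,j-1}\le\frac{\sqrt j}{9(0.94+0.06j)}<0.9 .
\end{align*}
This also shows that $jd<1$, so $\sum_i|\lambda_i|^2=t(t+1)\lambda^2<1$. Furthermore,
$$j\mu^2+\sum_{i>j}|\lambda_i|^2=\frac{t+1-j}{t+1}\,jd^2\le\frac{j\beta^2}2 ,$$
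because either $j=t+1$, or $j=\lfloor L\rfloor$ and $x^2\le e^{3/2}<9/2$. Hence Lemma \ref{construct} applies with $\varepsilon\le\eta/6$, and $R\ge\lambda$. Using $j\ge\frac23\min\{t,L\}$ and $\eta x^2=\eta^{1-1/j}\ge\eta^{t/(t+1)}$, we get
\begin{equation}\label{low2}
R^2\ge\frac{j\eta x^2}{81(t+1)^2}\ge\frac{\min\{t,L\}}{486\,t^2}\,\eta^{t/(t+1)}\qquad(L\ge2).
\end{equation}

To combine \eqref{low1} and \eqref{low2}, note that $\eta^{t/(t+1)}\le e\eta$ when $L\le t+1$. If $L<2$, then $\Psi\le3em\eta/(nt)\le18eR^2$. If $L\ge\max\{2,t\}$, then $\Psi\le\eta^{t/(t+1)}/t\le486R^2$. If $2\le L<t$, then
$$\Psi\le\frac{em\eta}{nt}+\frac L{t^2}\,\eta^{t/(t+1)}\le(6e+486)R^2 .$$
In every case $\Psi\le510R^2$.
\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{t3}}]
Put $\kappa=\frac23(2t)^{-t/2}$. By the arithmetic--geometric mean inequality, $\kappa$ is the maximum of $\gamma_1\cdots\gamma_t$ over $\gamma_i\ge0$ with
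\begin{equation}\label{gamma}
3\gamma_1^2+2\sum_{i=2}^{t-1}\gamma_i^2+3\gamma_t^2\le1 .
\end{equation}
We must show that $tR_{n,t}(\eta)^{t+1}/\eta^{t/2}\to\kappa$.

\emph{The example.} Let $\gamma_1,\dots,\gamma_t$ attain the maximum. Use \eqref{companion} with $j=t+1$, weights $\beta_i=\delta\gamma_i$, and eigenvalues $-t\lambda$, then $\lambda$ ($t$ times), then zeros. Here $\mu=0$, and \eqref{coeff} holds with $d=\lambda$. For $0<\delta<1$ there is a unique $\lambda>0$ with $\|A\|=1$, and it depends continuously on $\delta$.

The $(1,t+1)$ entry of $N$ has modulus $t\lambda^{t+1}/(\kappa\delta^t)\le1$. So for $2\le k\le t$ the $(1,k)$ entry is $O(\lambda^k\delta^{1-k})=O(\delta^{1-k/(t+1)})$, which tends to $0$ with $\delta$. Since $\|N\|\to1$, it follows that $t\lambda^{t+1}/\delta^t\to\kappa$. Reorder the basis so that $\pm e_{t+1}$, with a suitable sign, comes second. Then Lemma \ref{hessian} applies, and $Q(B/\delta)$ is the left side of \eqref{gamma}, which equals $1$. Thus $\eta_A/\delta^2\to1$. By continuity $\eta_A$ takes all small positive values, and none of these quantities depends on $n$. This proves the lower estimate.

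\emph{The inequality.} Consider a sequence of matrices $A$, of arbitrary sizes, with $\tr A=0$, $\|A\|=1$ and $0<\delta=\sqrt{\eta_A}\to0$, each having an eigenvalue $\lambda$ of multiplicity at least $t$. By \eqref{free} we may pass to a subsequence along which $t|\lambda|^{t+1}/\delta^t\to\ell<\infty$. It suffices to prove $\ell\le\kappa$, and we may assume $\ell>0$.

The polynomial
$$h(\zeta)=\delta\det(I-\zeta A/\delta)=\sum_kh_k\zeta^k$$
has $h_0=\delta$ and $h_1=0$. By \eqref{det}, $|h|\le e$ on the unit circle, so $|h_k|\le e$ for all $k$. Also $h$ has a zero of order at least $t$ at $\zeta_0=\delta/\lambda$, and $|\zeta_0|^{t+1}/\delta\to t/\ell$. For a fixed polynomial $f$ of degree less than $t$, apply $f(\zeta\,d/d\zeta)$ to $h$ and evaluate at $\zeta_0$. This gives
$$f(0)\delta+\sum_{k=2}^{t+1}f(k)h_k\zeta_0^k=O(|\zeta_0|^{t+2})=o(\delta).$$
The choice $f(k)=(k-2)\cdots(k-t)$ yields $|h_{t+1}||\zeta_0|^{t+1}=t\delta+o(\delta)$. Omitting the factor $k-i$ from $f$ yields $h_i\zeta_0^i=O(|\zeta_0|^{t+1})$ for $2\le i\le t$. Therefore
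\begin{equation}\label{hk}
h_0,\dots,h_t\to0,\qquad|h_{t+1}|\to\ell .
\end{equation}

By Lemma \ref{split}, after a unitary similarity we have a splitting $A=re_1e_2^*+\delta X$ with $r\to1$, $\|X\|\le1$ and $\tr X=0$. Lemma \ref{hessian} gives $Q(X)\to1$. Put $m_k=e_2^*X^ke_1$. The determinant formula for a rank-one perturbation gives
$$h(\zeta)=\det(I-\zeta X)\Big(\delta-r\sum_{k\ge0}m_k\zeta^{k+1}\Big)\qquad(|\zeta|<1).$$
The first factor has constant term $1$, and by \eqref{carleman} its coefficients are bounded by $\sqrt e$. Comparing coefficients successively, we deduce from \eqref{hk} that $m_0,\dots,m_{t-1}\to0$ and $|m_t|\to\ell$.

We now reduce to a fixed dimension. Pad $X$ with zeros if $n<t+2$. Choose the orthonormal basis, keeping $e_1$ and $e_2$, so that its first $t+2$ vectors span a space containing $Xe_1,\dots,X^te_1$. Replacing $X$ by its leading block of size $t+2$ preserves $m_0,\dots,m_t$ and does not increase $Q(X)$ or $\|X\|$. A subsequence of these blocks converges to a matrix, again called $X$, with
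$$Q(X)\le1,\qquad m_0=\dots=m_{t-1}=0,\qquad|m_t|=\ell>0 .$$

The vectors $e_1,Xe_1,\dots,X^{t-1}e_1$ are orthogonal to $e_2$. They are linearly independent, since otherwise their span would be invariant under $X$ and $m_t$ would vanish. Let $g_1=e_1,g_2,\dots,g_t$ be their Gram--Schmidt orthonormalization. Put $g_{t+1}=e_2$ and $\gamma_i=|g_{i+1}^*Xg_i|$. For $i<t$ the vector $Xg_i$ lies in the span of $g_1,\dots,g_{i+1}$, so $|m_t|=\gamma_1\cdots\gamma_t$. Since $g_2,\dots,g_t$ are orthogonal to $e_1$ and $e_2$,
$$\gamma_1\le\|v\|,\qquad\gamma_t\le\|u\|,\qquad\sum_{i=2}^{t-1}\gamma_i^2\le\|C\|^2 .$$
Hence $Q(X)\le1$ implies \eqref{gamma}, and $\ell\le\kappa$.
\end{proof}

\begin{remark}
For $t=1$, Theorem \ref{t2} shows that \eqref{known} can be improved by at most an absolute factor. For fixed $n>t\ge2$, both \eqref{chen} and \eqref{known} lose an unbounded factor as $\eta\to0$. For instance,
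$$A=\begin{pmatrix}1&2s&-2s^2\\0&-2&2s\\0&0&1\end{pmatrix}\qquad(s>0)$$
has trace $0$, the double eigenvalue $1$, $q_A=4s^4+8s^2+6$ and $q_A^2-\Delta_A=24s^2+36$. As $s\to\infty$, the radius in \eqref{known} tends to infinity, while the radius given by \eqref{free} stays bounded. This family attains the asymptotics $R_{3,2}(\eta)^3\sim\eta/12$ of Theorem \ref{t3}.

Our upper bounds hold in particular under the hypothesis of \eqref{chen}. Their sharpness for $t\ge2$ is claimed only for algebraic multiplicity. The constants in Theorems \ref{t1} and \ref{t2} have not been optimized, and \eqref{known} is numerically better when $\eta$ is close to $1$. Bounds that use further data, such as $\tr A^2$ or self-commutators of powers of $A$ \cite{HW,SKS,Gil}, lie outside our optimality statements.
\end{remark}

\begin{remark}
Theorem \ref{t1} measures the loss in \eqref{kvw}. Fix a list with sum zero and exactly $k\ge2$ nonzero members, and multiply it by $s\to0^+$. Among matrices of norm $1$ with this spectrum, the least $\eta_A$ has order $s^{2k/(k-1)}$. The lower bound from \eqref{kvw} has order $s^4$, which is correct only for $k=2$.

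The proof of \cite[Lemma 3.2]{Chen} shows that $|\tr A|^2\le k\sqrt{\eta_A}$ if $\|A\|=1$ and $A$ has $k\ge1$ nonzero eigenvalues. Applying the estimate in \eqref{trace} to these eigenvalues, with $m=k$, gives
$$|\tr A|^2\le9\Big(k+\log\frac1{\eta_A}\Big)\eta_A .$$
The logarithm is needed even for $k=1$. For the list $e^{-n},0,\dots,0$, Theorem \ref{t1} with $j=n$ provides a matrix with $|\tr A|^2\ge n\eta_A/60$, and $\log(1/\eta_A)\le4n$ by \eqref{kvw}.
\end{remark}

\begin{remark}
Estimating eigenvalues through a regularized determinant and Jensen's formula is a classical method; see \cite{Han} and the references there. Lemma \ref{jensen} combines it with the splitting of Lemma \ref{split} and retains one more Fourier coefficient. Fractional exponents near a nilpotent matrix are familiar from the perturbation theory of Jordan blocks \cite{MBO,ME}, and the comparison of coefficients leading to \eqref{hk} is in the spirit of the Newton diagram method used in that theory.
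\end{remark}

\end{document}
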